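# The Risk Profile of Optimal Prevention over a Whole Outbreak in a Heterogeneous SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal prevention in an SIR model with a continuum of traits, strongly convex costs and no discounting. The horizon ends when the prevalence falls to a threshold $\varepsilon\ge0$, and is infinite for $\varepsilon=0$. Consider two traits with the same cost, one of them more susceptible and at least as infectious. We prove that priority between them changes at most once, and only from the lower to the higher risk.

In a group whose members differ only in susceptibility, optimal prevention is single-peaked in susceptibility, with a peak that moves upwards in time, provided that the cost is convex in the square root of the residual exposure. If the marginal cost vanishes at zero prevention, this condition is also necessary for the conclusion to hold for all populations and thresholds. For a quadratic cost it means that prevention can remove at most two thirds of the exposure. Both structural properties can fail on a fixed finite horizon, but they hold for the limits of optimal controls as that horizon grows.

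**Keywords:** optimal control, heterogeneous systems, epidemiology, prevention, maximum principle

## 1 Introduction

As an example of a heterogeneous control system, Veliov [10, Section 2] considers the epidemic model

$$\dot S(t,p)=-\sigma(p)u(t,p)J(t)S(t,p),\qquad S(0,p)=S_0(p),\tag{1}$$

$$\dot I(t,p)=\sigma(p)u(t,p)J(t)S(t,p)-\rho I(t,p),\qquad I(0,p)=I_0(p),\tag{2}$$

$$J(t)=\int_P\alpha(p)I(t,p)\,dp.\tag{3}$$

The trait $p$ ranges over a compact interval $P$. The functions $\sigma$ and $\alpha$ are the susceptibility and the infectiousness, and $J$ is the weighted prevalence. The control $u(t,p)\in[v,1]$ is the residual exposure, and we call $1-u$ the *prevention*. The objective in [10] is

$$\int_0^T\!\!\int_P\big[\beta I+c(p,u)S\big]\,dp\,dt.\tag{4}$$

It is remarked there, without proof, that an optimal control may favour either high-risk or low-risk individuals, even if $c$ does not depend on $p$. We ask what restrictions remain. Can priority pass back and forth between two traits? Can it be optimal to protect individuals of intermediate risk less than those on both sides of them?

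We answer these questions for a planner who takes the whole outbreak into account. Put $b=\beta/\rho$, the loss caused by one infection, and

$$K(u,T)=\int_0^T\!\!\int_P\big[b\,\sigma uJ+c(p,u)\big]S\,dp\,dt .$$

For $0\le\varepsilon<J(0)$ we consider the problem

$$\min_u K(u,T(u)),\qquad T(u)=\inf\{t:\ J(t)=\varepsilon\}.\tag{$P_\varepsilon$}$$

Thus $T(u)=\infty$ if $\varepsilon=0$. A positive threshold is used, for example, in [5]. The functional $K$ equals (4) plus $b\int_P(I(T,p)-I_0(p))\,dp$. This term does not depend on the control if $\varepsilon=0$ or if $\alpha$ is constant.

Theorem 1 concerns two traits with the same cost, one of them more susceptible and at least as infectious. It shows that priority can pass only from the lower risk to the higher one. Theorem 2 concerns a group with a common $\alpha$ and a common cost $c$, inside an otherwise arbitrary population. It shows that prevention in the group is single-peaked in $\sigma$ if

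$$w\mapsto c(w^2)\ \text{ is convex on }[\sqrt v,1].\tag{C}$$

Theorem 3 gives a counterexample for every cost with $c'(1)=0$ that violates (C). The results apply to every optimal control of the coupled, nonconvex problem.

The underlying mechanism is known as fatalism: protection is worth little to someone who will probably be infected anyway. It goes back at least to Kremer's model of individual choice [7]. In its simplest static form, the marginal value of protection is proportional to $\sigma e^{-\sigma\Lambda}$, where $\Lambda$ is the total exposure, and this is largest at infection probability $1-1/e$. The closest result for a planner that we know is due to Gavish and Katriel [4]. They allocate a leaky vaccine once, before the outbreak, and find that priority switches to the less susceptible when the reproduction number is large. The time structure of optimal interventions in homogeneous populations is analysed in [3, 5], and dynamic targeting of several groups is studied numerically in [1]. We know of no earlier theorem on the shape of the risk profile in the dynamic problem. The difficulty is that the social cost of an infection depends on time and on the prevention applied to all other traits. We show that it is nondecreasing in time, using the vanishing of the Hamiltonian (see [8] for the latter property on an infinite horizon).

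Section 2 shows by an example why the horizon matters. Section 3 contains the assumptions, existence of solutions and optimality conditions. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Extensions and limitations occupy the last two sections.

## 2 An example with a fixed horizon

With $T$ fixed, the objective (4) rewards postponing infections beyond $T$. This can produce both of the patterns asked about above.

Let $P=[0,1]$, $\sigma(p)=1+28p$, $S_0=\alpha=\rho=1$, $I_0=j>0$, $v=1/2$ and $c(u)=(1-u)^2$. This cost satisfies (C). Along the uncontrolled epidemic, with $\lambda=\int_0^tJ$, we have

$$J=j+G(\lambda),\qquad G(\lambda)=1-\lambda-\int_0^1e^{-\sigma(p)\lambda}\,dp .$$

The function $G$ is concave, $G(0)=0$ and $G'(0)=14$. The bounds $\int e^{-\sigma\lambda}dp\le 1/(28\lambda)$ and $\int\sigma e^{-\sigma\lambda}dp\le1/(28\lambda^2)$ show that its positive zero $\Lambda$ satisfies $0.9<\Lambda<1$ and $0.95<|G'(\Lambda)|<1$. Let $T$ be the time at which $\lambda=\Lambda$.

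A minimizer of (4) exists by Lemma 1 below. By the maximum principle [9, 10], $u(t,p)$ minimizes $c(u)+uJz$, where $z=\sigma(V-\xi)$ and

$$\dot V=V-\beta-\int_P uzS\,dp,\qquad \dot\xi=-\min_u\{c(u)+uJz\},\qquad V(T)=\xi(T,p)=0 .$$

Let $\beta\to0$. Gronwall's inequality gives $V,\xi=O(\beta)$. Hence $u\to1$ uniformly, and $(V,\xi)/\beta$ converges uniformly to the solution $(V^0,\xi^0)$ of the linear adjoint system with $u=1$ and $\beta=1$. The Hamiltonian of that system equals $-J\dot V^0$ and is constant, so $\dot V^0=-j/J$. Therefore

$$\frac z\beta\ \to\ z^0(\lambda,\sigma)=\sigma\int_\lambda^\Lambda\frac{j\,e^{-\sigma(\mu-\lambda)}}{(j+G(\mu))^2}\,d\mu .$$

As $j\to0$, the measure $j(j+G)^{-2}d\mu$ tends to $\delta_0/14+\delta_\Lambda/|G'(\Lambda)|$. Thus

$$z^0(0,\sigma)\to Z(\sigma):=\frac\sigma{14}+\frac{\sigma e^{-\sigma\Lambda}}{|G'(\Lambda)|},\qquad z^0(\Lambda/2,\sigma)\to\frac{\sigma e^{-\sigma\Lambda/2}}{|G'(\Lambda)|}.$$

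We have $Z(1)>0.43$, $Z(4)<0.41$ and $Z(29)>2$.

Fix a small $j$, and then a small $\beta$. For small positive $z$ the prevention equals $Jz/2$. At $t=0$, individuals with $\sigma=4$ therefore receive less prevention than those with $\sigma=1$ and those with $\sigma=29$. Moreover, $\sigma=29$ has priority over $\sigma=4$ at $t=0$, loses it at $\lambda=\Lambda/2$, and has it again near $T$, where $z\sim\sigma\beta(T-t)$.

## 3 Preliminary material

*Standing assumptions.* The numbers $\beta,\rho$ are positive and $0<v<1$. The functions $\sigma,\alpha$ are measurable and lie between positive constants. The functions $S_0>0$ and $I_0\ge0$ are bounded and measurable, and $J(0)>0$. The cost $c(p,u)$ is measurable in $p$ and of class $C^2$ in $u\in[v,1]$. Its derivative $c_u$ is bounded, and

$$c(p,1)=0,\qquad c_u\le0,\qquad c_{uu}\ge c_0>0 .$$

Controls are measurable functions on $[0,\infty)\times P$ with values in $[v,1]$. We write $\alpha_0=\inf\alpha$ and $x^+=\max\{x,0\}$, and $C$ denotes positive constants that may change from line to line.

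For every control,

$$\dot J=J\Big(\int_P\alpha\sigma uS\,dp-\rho\Big),\qquad \int_0^\infty J\,dt\le\bar\Lambda:=\frac1\rho\Big(J(0)+\int_P\alpha S_0\,dp\Big).\tag{5}$$

Consequently $J(t)\ge J(0)e^{-\rho t}$ and $S\ge S_0/C$. Also $J$ is Lipschitz, uniformly in $u$, and tends to zero. Let $K^*$ be the optimal value of $(P_0)$, which is finite because $u\equiv1$ is admissible.

**Lemma 1.** *(a) Problem $(P_\varepsilon)$ has a solution for every $\varepsilon\in[0,J(0))$. So does the problem of minimizing (4) with $T$ fixed.*

*(b) Let $T_n\to\infty$, where $T_n=\infty$ is allowed, and let $\limsup K(u_n,T_n)\le K^*$. Then a subsequence of $u_n$ converges almost everywhere to a solution of $(P_0)$. Along it, $K(u_n,T_n)\to K^*$ and*

$$\lim_{t\to\infty}\limsup_n\int_t^{T_n}J_n=0.\tag{6}$$

**Proof.** Take any sequence of controls $u_n$. Along a subsequence, $J_n\to J$ locally uniformly, while $S_n$, $I_n$ and $u_nS_n$ converge weakly-$*$. The last limit has the form $uS$ with $u\in[v,1]$. For given $J$, equations (1)–(3) are linear in $(S,I,uS)$, so the limit is the trajectory of $u$. Multiply the inequality

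$$c(p,u_n)\ge c(p,u)+c_u(p,u)(u_n-u)+\tfrac{c_0}2(u_n-u)^2$$

by $S_n$ and integrate. For every finite $t$ we obtain

$$\liminf_n\Big[K(u_n,t)-\frac{c_0}2\int_0^t\!\!\int_P(u_n-u)^2S_n\Big]\ge K(u,t).\tag{7}$$

This proves (a), since $T(u_n)\le\bar\Lambda/\varepsilon$ when $\varepsilon>0$.

In the situation of (b), inequality (7) gives

$$\limsup_n\Big[K(u_n,T_n)-K(u_n,t)+\frac{c_0}2\int_0^t\!\!\int_P(u_n-u)^2S_n\Big]\le K^*-K(u,t).$$

The left-hand side is nonnegative, so $u$ is optimal and the right-hand side tends to zero as $t\to\infty$. All claims follow, because $K(u_n,T_n)-K(u_n,t)\ge C^{-1}\int_t^{T_n}J_n$. Q.E.D.

For $s\in\mathbf R$ define

$$h(p,s)=\min_{u\in[v,1]}\{c(p,u)+us\},$$

and let $\hat u(p,s)$ be the minimizer. It is Lipschitz and nonincreasing in $s$. It equals $1$ for $s\le-c_u(p,1)$ and $v$ for $s\ge-c_u(p,v)$. In between it solves $c_u=-s$ and is strictly decreasing. The function $h$ is concave in $s$, with $h_s=\hat u$ and $s\hat u\le h\le s$. Comparison with $u=1$ gives $\frac{c_0}2(1-\hat u)^2\le c(p,\hat u)\le(1-\hat u)s^+$, whence

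$$c(p,\hat u(p,s))\le\min\{s^+,\ 2(s^+)^2/c_0\}.\tag{8}$$

If $T=\infty$, values at $T$ are understood as limits.

**Proposition 1.** *Let $u$ solve $(P_\varepsilon)$, $\varepsilon\ge0$, and let $T=T(u)$. There exist bounded functions $W(t)$ and $\xi(t,p)$, of class $C^1$ in $t$, such that with*

$$V=b+\alpha W,\qquad D=V-\xi,\qquad s=\sigma JD$$

*the following relations hold:*

$$u=\hat u(p,s)\ \text{ a.e.},\qquad \dot\xi=-h(p,s),\qquad \xi(T,p)=0,\qquad W(T)\ge0,\tag{9}$$

$$\rho JW=\int_Ph(p,s)S\,dp,\qquad J\dot W=\int_Pc(p,u)S\,dp.\tag{10}$$

Here $V$ is the social cost of an infected individual, $\xi$ is that of a susceptible one, and $s$ is the *price of exposure*. By (10), $V$ is nondecreasing in time. Below, an optimal control is always identified with its representative $\hat u(p,s(t,p))$.

The case $\varepsilon=0$ requires the following estimates.

**Lemma 2.** *Let bounded $W,\xi$ satisfy (9) and (10) on $[t_0,T]$.*

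*(a) On this interval, $\min\{V,0\}\le\xi\le V(T,p)$ and $W>-b/\alpha_0$.*

*(b) There are $T_0$ and $M$, depending only on $t_0$ and on the data in the standing assumptions, such that $T\ge T_0$ and $K(u,T)\le K^*$ imply $W\le M$.*

**Proof.** (a) From (9),

$$\xi(t,p)=\int_t^T\big[c(p,u)+\sigma uJV\big]\frac{S(r,p)}{S(t,p)}\,dr.\tag{11}$$

Since $c\ge0$ and $V$ is nondecreasing, this gives $\xi\ge\min\{V,0\}$, that is, $D\le V^+$. The upper bound follows from $-\dot\xi\le\sigma J(V(T,p)-\xi)$.

By (8) and (10), $\dot W\le C(b+\alpha_0W)^+$ as long as $W\le0$. If $b+\alpha_0W\le0$ at some time, it therefore remains so, contrary to $W(T)\ge0$.

(b) Put $w=W(t_0)$ and $X=\int_{t_0}^TJW^+dt$. Since $h\le s$, (10) gives

$$\rho w\le\int_P\sigma S(t_0,p)D(t_0,p)\,dp.\tag{12}$$

Suppose that $w\ge1$. Then $D(t_0,p)\le Cw$. By (12), $D(t_0,p)\ge w/C$ on a set $E$ with $\int_ES_0\ge1/C$. This lower bound persists in time, because $\dot D=\alpha\dot W+h(p,s)\ge0$ whenever $D>0$. Hence $s\ge we^{-\rho t}/C$ on $E$, and $u=v$ on $E$ for

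$$t_0\le t\le\min\{T,\ \rho^{-1}\ln w-C\}.$$

This prevention costs at least $1/C$ per unit of time, so the length of the interval is at most $CK^*$. For sufficiently large $T_0$ this bounds $w$.

Next, (11) and (a) give $\xi(t_0,p)\ge X/C-C$. Inserting this in (12) yields $X\le C(1+w^+)$. Finally, (8) and (10) give $\dot W\le CJ(1+W^+)^2$. Thus $\ln(1+W^+)$ increases on $[t_0,T]$ by at most $C(\bar\Lambda+X)$. Q.E.D.

**Proof of Proposition 1.** *Step 1: $\varepsilon>0$.* The integrand of $K$ is positive, so $(u,T)$ minimizes $K$ among all pairs with $J(T)\le\varepsilon$. We use the classical change of time (see [6]). Multiply the right-hand sides of (1) and of the equation in (5), and the integrand of $K$, by an additional control $\omega(t)\in[1/2,2]$. Then $(u,1)$ is optimal on the fixed interval $[0,T]$.

The cost and $J(T)$ are differentiable functions of $(u,\omega)\in L_\infty\times L_\infty$, and no admissible direction makes both derivatives negative. Separation in $\mathbf R^2$ gives a nonzero pair $\lambda_0,\nu\ge0$ such that the derivative of $\lambda_0K+\nu J(T)$ is nonnegative in all admissible directions. This derivative is represented by the solution of the linear adjoint system

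$$\dot\xi=-(\lambda_0c+us),\quad \xi(T,p)=0,\qquad \dot W=\rho W-\frac1J\int_PusS\,dp,\quad W(T)=\nu,\tag{13}$$

where $s=\sigma J(\lambda_0b+\alpha W-\xi)$. Variation of $u$, together with convexity of $c$, shows that $u$ minimizes $\lambda_0c+us$ almost everywhere. Variation of $\omega$ gives

$$\mathcal H:=\int_P\min_u\{\lambda_0c+us\}\,S\,dp-\rho JW=0 .$$

Suppose that $\lambda_0=0$. At $t=T$ the last identity becomes $v\int\alpha\sigma S(T,p)\,dp=\rho$. Since $u\ge v$ and $S$ decreases, (5) gives $\dot J>0$ on $[0,T)$, which contradicts $J(T)<J(0)$. So we may take $\lambda_0=1$. Now (13) and $\mathcal H=0$ give (9) and (10).

We also record that $\mathcal H$ is constant along every solution of the differential equations in (13) with $\lambda_0=1$ and $u=\hat u(p,s)$. Indeed, $\dot s=s\dot J/J+\sigma J(\alpha\dot W+h)$, and so

$$\dot{\mathcal H}=\frac{\dot J}J\Big(\int_PusS\,dp-\rho JW\Big)+\dot W\dot J=0.\tag{14}$$

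*Step 2: $\varepsilon=0$.* We use penalized approximations, in the spirit of [2]. Denote the given solution by $u^*$ and fix a finite $T_1$. For $t<T_1$ replace $c$ by $c+(u-u^*(t,p))^2$. The proof of Lemma 1 gives a solution $(u_\varepsilon,T_\varepsilon)$ of the modified problem with threshold $\varepsilon>0$. Its penalized cost is at most $K^*$, and $T_\varepsilon\to\infty$ as $\varepsilon\to0$. By Lemma 1(b), along a sequence, $u_\varepsilon$ converges almost everywhere to a solution $\tilde u$ of $(P_0)$ and the penalty tends to zero. Hence $\tilde u=u^*$ on $[0,T_1]$.

Apply Step 1, varying $\omega$ only on $[T_1,T_\varepsilon]$. We obtain (13) and the minimum condition for the modified cost, with $\lambda_0=1$, and also (9), (10) on $[T_1,T_\varepsilon]$. On the latter interval Lemma 2 bounds $W_\varepsilon$ and $\xi_\varepsilon$ uniformly, and then (8)–(10) give

$$|\dot W_\varepsilon|+|\dot\xi_\varepsilon|\le CJ_\varepsilon.$$

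On $[0,T_1]$ these functions are bounded by (13) and Gronwall's inequality.

A subsequence of $W_\varepsilon$ therefore converges locally uniformly to a bounded $W$, and $W(\infty)\ge0$ by (6). By (6) and formula (11), written for the modified cost, $\xi_\varepsilon(\cdot,p)$ converges for almost every $p$ to a function vanishing at infinity. The differential equations and the minimum condition pass to the limit. The penalty and its derivative vanish at $\tilde u$, so these relations hold for the original cost. Further, $\mathcal H=0$ for $t\ge T_1$, hence for all $t$ by (14). For the exceptional $p$ we define $\xi$ by (9). Thus $\tilde u$ satisfies (9) and (10) on $[0,\infty)$.

Lemma 2 with $t_0=0$ now bounds the multipliers of $\tilde u$ independently of $T_1$. Let $T_1\to\infty$ and repeat the same passage to the limit, using Lemma 1(b) with $T_n=\infty$. This gives (9) and (10) for $u^*$. Q.E.D.

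## 4 Structure of the optimal prevention

In this section $u$ is any solution of $(P_\varepsilon)$, $\varepsilon\ge0$, and $T=T(u)$. Put $z=\sigma D$. Then $u=\hat u(p,Jz)$, and Proposition 1 gives

$$\dot z=\sigma\big[\alpha\dot W+h(p,Jz)\big],\qquad z(T,p)=\sigma\,(b+\alpha W(T))>0,\qquad \dot W\ge0.\tag{15}$$

In particular, once $z$ is positive it remains positive. For a given time and cost function, prevention is a nondecreasing function of $z^+$.

### 4.1 The order of priority

**Theorem 1.** *Let $c(p_1,\cdot)=c(p_2,\cdot)$, $\sigma(p_1)<\sigma(p_2)$ and $\alpha(p_1)\le\alpha(p_2)$. Then there is $t^*\in[0,T)$ such that*

$$u(t,p_1)\le u(t,p_2)\ \text{ for }t<t^*,\qquad u(t,p_1)\ge u(t,p_2)\ \text{ for }t>t^* .$$

**Proof.** Write $z_i=z(\cdot,p_i)$. By (15), the inequality $z_2>z_1^+$ holds near $T$. We claim that it persists once it holds. Otherwise, at the first later time at which it fails, we have $z_1=z_2>0$ and $\dot z_2\le\dot z_1$. At that time the two values of $h$ in (15) are equal and positive, so $\dot z_2>\dot z_1$, a contradiction.

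Let $t^*$ be the infimum of the times at which $z_2>z_1^+$. Then $z_2^+\le z_1^+$ before $t^*$ and $z_2^+>z_1^+$ after it. Q.E.D.

The theorem covers heterogeneous contact rates, for which $\alpha$ is proportional to $\sigma$.

### 4.2 The shape of the profile

By a *group* we mean a set of traits on which $\alpha$ is constant and $c(p,u)=c(u)$ does not depend on $p$.

**Theorem 2.** *Let the cost of a group satisfy (C). Then there is a nondecreasing function $\sigma^*:[0,T)\to[0,\infty)$, tending to infinity as $t\to T$, such that the following claims hold for every $t<T$.*

*(i) Prevention in the group is a function of $\sigma(p)$ that is nondecreasing for $\sigma\le\sigma^*(t)$ and nonincreasing for $\sigma\ge\sigma^*(t)$.*

*(ii) For a trait in the group with $\sigma(p)\le\sigma^*(t)$, the probability of later infection satisfies*

$$1-\frac{S(T,p)}{S(t,p)}\le1-\frac1e .$$

**Proof.** Put $a=\alpha\dot W\ge0$. Keeping $a$ and $J$ fixed, define $z(t,\sigma)$ by (15) for all $\sigma>0$, and set $D=z/\sigma$, $u=\hat u(Jz)$. If $T=\infty$, we may use $\int_0^tJ$ as the independent variable. It ranges over a bounded interval, and $a/J$ is bounded by (8) and (10). So in all cases $z$ is continuously differentiable in $\sigma$, up to $t=T$.

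The derivative $\zeta=\partial z/\partial\sigma$ and the function $D$ satisfy

$$\dot\zeta=a+h(Jz)+\sigma Ju\zeta,\qquad \dot D=a+h(Jz),\qquad \zeta(T,\sigma)=D(T,\sigma)=b+\alpha W(T).\tag{16}$$

Consequently

$$D(t,\sigma)-\zeta(t,\sigma)=\int_t^T\sigma Ju\zeta\,dr.\tag{17}$$

For $t<T$ define

$$\Sigma_t=\{\sigma>0:\ \zeta(r,\sigma)>0\ \text{ for all }r\in(t,T]\}.$$

*Step 1.* We show that

$$\Sigma_t=\{\sigma:\ z(t,\sigma)>0,\ \zeta(t,\sigma)\ge0\}.\tag{18}$$

If $\sigma\in\Sigma_t$, then $D>\zeta\ge0$ on $[t,T)$ by (17). Conversely, if $z(t,\sigma)>0$, then $z$ stays positive, so $\dot\zeta>\sigma Ju\zeta$ from time $t$ on. Hence $\zeta(t,\sigma)\ge0$ implies $\zeta>0$ afterwards.

*Step 2.* Let $\sigma\in\Sigma_t$ and $m=\zeta/D\in[0,1]$. Since $h(Jz)\ge uJz=\sigma JuD$, (16) gives

$$\dot m=(1-m)\frac{a+h(Jz)}D+\sigma Jum\ \ge\ \sigma Ju .$$

Integrating, we obtain

$$\int_t^T\sigma Ju\,dr\le1\qquad\text{for }\sigma\in\Sigma_t.\tag{19}$$

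*Step 3.* We show that $\partial\zeta(t,\sigma)/\partial\sigma<0$ for almost every $\sigma\in\Sigma_t$.

Condition (C) is equivalent to $c'+2uc''\ge0$. Where $v<\hat u(s)<1$, we have $s=-c'(\hat u)$, and therefore

$$\big(s^2\hat u(s)\big)'=s\,\frac{c'(\hat u)+2\hat u\,c''(\hat u)}{c''(\hat u)}\ge0 .$$

On each of the two remaining intervals $\hat u$ is constant. So $s^2\hat u(s)$ is nondecreasing for $s>0$.

The coefficients of the linear equation for $\zeta$ are locally Lipschitz in $\sigma$, and hence so is $\zeta$. By Fubini's theorem, for almost every $\sigma$ the derivative $u_\sigma(r,\sigma)$ exists for almost every $r$. For such $\sigma$, dominated convergence in the solution formula shows that $\chi=\partial\zeta/\partial\sigma$ exists for all $r$ and satisfies

$$\dot\chi=\sigma Ju\chi+2Ju\zeta+\sigma Ju_\sigma\zeta,\qquad\chi(T,\sigma)=0 .$$

Let in addition $\sigma\in\Sigma_t$ and $t<r<T$. Then $z(r,\cdot)$ is positive and increasing near $\sigma$, so $z^2u$ is nondecreasing there. This means that $\sigma u_\sigma\ge-2u\zeta/D$. Using (17) we get

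$$\dot\chi-\sigma Ju\chi\ \ge\ 2Ju\zeta\,(1-\zeta/D)>0 .$$

Hence $\chi(r,\sigma)<0$ for $t\le r<T$.

*Step 4.* We show that $\sigma_1\in\Sigma_t$ implies $(0,\sigma_1]\subset\Sigma_t$. Fix $t'\in(t,T)$. The set

$$O=\{\sigma>0:\ \zeta(\cdot,\sigma)>0\text{ on }[t',T]\}$$

is open, contains $\sigma_1$, and is contained in $\Sigma_{t'}$. Let $(\sigma_0,\sigma_1]$ be the largest interval of this form in $O$. By Step 3, $\zeta(r,\cdot)$ is nonincreasing on it for every $r\in[t',T]$. If $\sigma_0>0$, then $\zeta(r,\sigma_0)\ge\zeta(r,\sigma_1)>0$, so $\sigma_0\in O$, contrary to maximality. Thus $\sigma_0=0$. The claim follows because $t'$ is arbitrary.

*Step 5.* Put $\sigma^*(t)=\sup\Sigma_t$, with $\sup\emptyset=0$. It is finite by (19), since $u\ge v$. The sets $\Sigma_t$ grow with $t$, and every $\sigma$ belongs to $\Sigma_t$ for $t$ near $T$. So $\sigma^*$ is nondecreasing and tends to infinity.

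By (18) and Step 4, $z(t,\cdot)$ is nondecreasing up to $\sigma^*(t)$. Beyond that point, $\zeta<0$ wherever $z>0$, so $z^+(t,\cdot)$ is nonincreasing. This proves (i). Claim (ii) follows from (19), which extends to $\sigma^*(t)$ by continuity. Q.E.D.

Condition (C) holds for every $v$ if $c(u)=1/u-1$ or $c(u)=u-1-\ln u$. For $c(u)=(1-u)^2$ we have $c'+2uc''=6u-2$, so it holds exactly when $v\ge1/3$.

## 5 Necessity of the condition on the cost

We compute the optimal profile in a limiting situation, in which a small outbreak is suppressed by a long campaign.

**Proposition 2.** *Let $c(u)$ satisfy the standing assumptions, and let $A>0$ and $0<x_1<x_2$. There is a family of problems $(P_\varepsilon)$ with $\varepsilon>0$, indexed by $L\to\infty$, with the following property. The population contains a group with cost $c$, whose susceptibility is proportional to a parameter $x\in[x_1,x_2]$. For any choice of optimal controls and multipliers, the initial price of exposure in this group converges uniformly to*

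$$x\Big(1-\frac{h(x)}A\Big).\tag{20}$$

**Proof.** Fix $R\in(1,1/v)$. The concave function $Rh(y)-y$ vanishes at zero, is positive for small $y>0$, and is negative for large $y$. Let $y_*$ be its positive zero, and put $\gamma=1-R\hat u(y_*)>0$. Take $P=[0,2]$, $\alpha=\beta=\rho=1$, and

$$\kappa=L^{-2},\qquad J(0)=\frac{\kappa y_*}{AL},\qquad \varepsilon=J(0)e^{-\gamma L}.$$

The population consists of two groups:

- a majority, $p\in[0,1)$, with $\sigma=1$, $S_0=R$ and cost $\kappa c$;
- a minority, $p\in[1,2]$, with $\sigma=x/(\kappa y_*)$, $S_0=\varepsilon^2$ and cost $c$, where $x=x_1+(p-1)(x_2-x_1)$.

In this proof the constants $C$ do not depend on $L$, and $L$ is large. Note that $\int_1^2\sigma S_0\,dp\le C\varepsilon^2/\kappa\to0$.

The control $u\equiv v$ gives $\dot J/J\le-1/C$. It ends the outbreak within time $CL$, at a cost of at most $C/L$. Now take an optimal control. By (9), all majority traits have the same $u,S,\xi$, which we denote by $u_1,S_1,\xi_1$. The bound on the cost gives $R-S_1(T)\le C/L$. Since $S_1(T)\le R\exp(-v\int_0^TJ)$, we obtain

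$$S_1=R+O(1/L),\qquad\int_0^TJ\,dt\le C/L.\tag{21}$$

By Lemma 2(a), $V=1+W>0$ and $0\le\xi\le V(T)$. Put $y=JV/\kappa$ and $\theta=1-\xi_1/V$. The first identity in (10) becomes

$$y=S_1h(\theta y)+\frac{J+E}\kappa,\qquad E=\int_1^2h(s)S\,dp,\qquad|E|\le C\frac{\varepsilon^2}\kappa JV(T).\tag{22}$$

We have $h(y)\le c(v)+vy$ and $Rv<1$. At $t=T$, (22) therefore gives $y(T)\le C$, that is, $V(T)\le C\kappa/\varepsilon$. Hence $|E|\le C\varepsilon J\le J/2$ on $[0,T]$.

Let $[t_1,T]$ be the largest interval ending at $T$ on which $\theta\ge1-L^{-1/2}$. On this interval (22) gives

$$V\ge\tfrac12,\qquad \kappa y\le C(\kappa+J),\qquad \frac{h(\theta y)}{\theta y}<\frac1{\theta S_1}=\frac1R+o(1).$$

The function $h(y)/y$ is nonincreasing and exceeds $1/R$ on $(0,y_*)$. So $\theta y\ge y_*-o(1)$. Since $u_1=\hat u(\theta y)$, it follows that $\dot J/J\le-\gamma+o(1)$. As $J$ is bounded and $\ln(1/\varepsilon)\le CL$, we get $T-t_1\le CL$. Together with (21) this yields

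$$\xi_1(t_1)\le\int_{t_1}^T\kappa y\,dt\le C/L .$$

Thus $\theta(t_1)\ge1-C/L>1-L^{-1/2}$, which forces $t_1=0$.

In particular $J$ decreases on $[0,T]$, and $J/\kappa=O(1/L)$. From (22) and the lower bound on $y$ we conclude that $y\to y_*$ and $\dot J/J\to-\gamma$, uniformly in $t$. Therefore

$$T/L\to1,\qquad V(0)/L\to A,\qquad V(t)\ge Le^{\gamma t/2}/C .$$

In the minority,

$$s=x\,\frac y{y_*}\Big(1-\frac\xi V\Big)\le C,$$

so $0\le\xi\le CL$. Hence $|s-x|\le o(1)+Ce^{-\gamma t/2}$, and

$$\frac{\xi(0,p)}L=\frac1L\int_0^Th(s)\,dt\to h(x)$$

uniformly in $x$. Substituting this in the formula for $s(0,p)$ gives (20). Q.E.D.

**Theorem 3.** *Let $c(u)$ satisfy the standing assumptions and $c'(1)=0$, and suppose that (C) fails. Then there is a problem $(P_\varepsilon)$ with $\varepsilon>0$, containing a group with cost $c$, with the following property. For every optimal control, the initial prevention at some susceptibility level in the group is strictly smaller than at both a lower and a higher level.*

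**Proof.** Choose $u_0\in(v,1)$ with $c'(u_0)+2u_0c''(u_0)<0$, and put $x_0=-c'(u_0)$. Then

$$(xh)''(x_0)=\frac{c'(u_0)+2u_0c''(u_0)}{c''(u_0)}<0 .$$

Take $A=(xh)'(x_0)=h(x_0)+x_0u_0$. The function (20) has a strict local minimum at $x_0$, with value in $(0,x_0)$. Choose $x_1<x_0<x_2$ so close to $x_0$ that its values at $x_1$ and $x_2$ are larger and still lie in $(0,x_0)$. Since $c'(1)=0$, the function $\hat u$ is strictly decreasing on $[0,x_0]$. Proposition 2 with a large $L$ gives the claim. Q.E.D.

Prevention in a group is continuous in $(t,\sigma)$, so the strict inequalities hold on sets of positive measure. By Theorems 2 and 3, a quadratic cost guarantees a single peak, for all populations and all thresholds, if and only if $v\ge1/3$.

Proposition 2 also shows that both phases in Theorem 1, and both branches in Theorem 2, occur. Indeed, (20) rises from zero and returns to zero, and if $c'(1)=0$ every positive price produces positive prevention.

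## 6 Some extensions

The effect described in Section 2 disappears in the limit when the horizon grows and the other data stay fixed.

**Proposition 3.** *Let $u_n$ minimize (4) with fixed horizons $T_n\to\infty$. Then a subsequence converges almost everywhere to a solution of $(P_0)$. Theorems 1 and 2 apply to this limit.*

**Proof.** By comparison with a solution of $(P_0)$, the minimum of (4) is at most $K^*+b\int_PI_0\,dp$. By (5), there are $T_n'\in[T_n/2,T_n]$ with $J_n(T_n')\le2\bar\Lambda/T_n$. The integrand of (4) is nonnegative, so

$$K(u_n,T_n')\le K^*+b\int_PI_n(T_n',p)\,dp\le K^*+\frac{2b\bar\Lambda}{\alpha_0T_n}.$$

It remains to apply Lemma 1(b). Q.E.D.

Without (C) there is no bound on the number of peaks. Choose a $C^1$ function $\hat u$ on $[0,1]$ with $\hat u'<0$, $\hat u(0)=1$ and $\hat u(1)=v$, which is proportional to $x^{-2}$ on an interior subinterval. Put $h(x)=\int_0^x\hat u$. On that subinterval $(xh)'$ equals a constant $A$, and (20) equals a constant in $(0,1)$.

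Now add to $h$ a smooth function $\varphi$ that is supported in the subinterval, is small in $C^2$, and changes sign as often as desired. The new $\hat u=h'$ defines an admissible cost through $c'(\hat u(x))=-x$ and $c(1)=0$. The profile (20) changes by $-x\varphi(x)/A$. Proposition 2 then gives optimal controls with arbitrarily many separate peaks.

## 7 Final discussions

Under the assumptions of Theorem 2, the two orderings mentioned in [10] are the two sides of one moving peak. Within a group, prevention decreases with risk while $\sigma^*(t)$ lies below all the susceptibilities of the group. It increases with risk once $\sigma^*(t)$ has passed them.

The results have three limitations. First, the monotonicity of $V$ comes from the vanishing of the Hamiltonian, so the proofs do not cover discounting or seasonal transmission. Second, Theorem 2, unlike Theorem 1, requires the same infectiousness throughout the group. Third, the examples in Theorem 3 use a positive threshold and a second group for which prevention is cheaper. We do not know whether a condition weaker than (C) suffices when $\varepsilon=0$, or when the entire population has one cost function.
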